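# The optimal work of sign-preserving preconditioned iterative methods for M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to a factor $n^{o(1)}$, the worst-case work of iterative methods built from nonnegative row operations that preserve the sign pattern of a nonsingular $M$-matrix. This class contains the preconditioner $I+R+S$ and its relatives, applied any number of times, SOR and AOR steps with parameters at most one, and unmodified incomplete LU factorizations. For order $n$ and $m$ nonzero entries, the optimal work per digit is $(mn)^{2/3}n^{\pm o(1)}$, not counting the construction of the preconditioner. The upper bound is independent of the condition number and holds with entrywise accuracy. Among sparse matrices, the six-dimensional Poisson matrix is extremal. For the Poisson problem in any fixed dimension $d\ge6$, no method of the class improves on Gauss–Seidel by more than a factor $n^{o(1)}$.

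**Keywords:** SOR method, AOR method, Preconditioned matrices, $M$-matrices, Lower bounds, Random walks.

## 1. Introduction

Discretized diffusion equations, Markov chains and input-output models lead to systems

$$Ax=b, \tag{1.1}$$

where $A$ is a nonsingular $M$-matrix of order $n$ with $m$ nonzero entries. Young [19] and Frankel [5] introduced the SOR method for such systems, and Hadjidimos [7] extended it to the AOR method.

These methods can be accelerated by eliminating some entries of $A$ first. Milaszewicz [14] eliminated a column, and Gunawardena, Jain and Snyder [6] eliminated the superdiagonal; see the survey [15]. Iqbal, Arif and Ayaz [9] used both at once, through $P=I+R+S$, where $R$ and $S$ are the negated subdiagonal part of the first column and the negated superdiagonal of $A$. Song [17] proved general comparison theorems which contain most results of this type. They require that $P\ge0$, that $PA$ remain an $L$-matrix, and that the relaxation parameters be at most one.

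A comparison theorem shows that the spectral radius does not increase. It does not say how much work can be saved when the eliminations are chosen as well as possible and repeated as often as we like. In this paper, we answer that question.

Inequalities between matrices are entrywise, and $\mathbf 1$ is the vector of ones.

**Definition 1.1.** A row vector $p\ge0$ is *admissible* if $pA$ has at most one positive entry. An *elimination scheme* is a finite sequence of admissible rows, beginning with $e_1^T,\dots,e_n^T$, in which every later row is given as a nonnegative combination of earlier rows. Its *size* $s$ is the total number of nonzero coefficients in these combinations. A matrix $P$ is an *elimination preconditioner of size $s$* if its rows occur in such a scheme and $T=I-PA\ge0$.

Thus every derived equation $pAx=pb$ must keep the sign pattern of an $L$-matrix. There is no restriction on the number of equations, their order, or the way in which they depend on $A$. One step of the iteration

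$$x^{k+1}=x^k+P(b-Ax^k) \tag{1.2}$$

costs $O(s+m)$ operations. We define the *optimal work*

$$\mathcal W(A)=\inf\ \frac{s+m}{\min\{1,-\log\rho(T)\}},$$

taken over all elimination preconditioners with $\rho(T)<1$. Up to a constant, this is the asymptotic cost of gaining one digit, with at least one step charged.

Substitution preserves admissibility. If $pA=e_i^T-t$ with $t\ge0$, and $p_lA\le e_l^T$ for all $l$ in a set $\mathcal I$, then

$$\Big(p+\sum_{l\in\mathcal I}t_lp_l\Big)A\le e_i^T. \tag{1.3}$$

The definition includes the following methods.

(a) Let $P_1,\dots,P_k\ge0$, and let every $P_j\cdots P_1A$ be an $L$-matrix. Write the last one as $\tilde A=\tilde D-\tilde L-\tilde U$. The AOR method for $\tilde A$ is (1.2) with $P=\omega(\tilde D-r\tilde L)^{-1}P_k\cdots P_1$. For $0\le r\le1$ and $0<\omega\le1$ this is an elimination preconditioner, because $(\tilde D-r\tilde L)^{-1}\tilde A\le I$. Its size is of the order of the number of nonzeros in $P_1,\dots,P_k$ and $\tilde A$.

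(b) Let $A=\hat L\hat U-E$, where $\hat L,\hat U$ are triangular nonsingular $M$-matrices and $E\ge0$. Then $\hat L^{-1}A\le\hat U$ and $(\hat L\hat U)^{-1}A\le I$. So complete and unmodified incomplete LU factorizations are included, for every ordering and every pattern.

(c) We may form $Pb$ once and then make $k$ sweeps $x\leftarrow Pb+Tx$ from $x=0$, with $T$ stored explicitly. By (1.3), the whole computation is a scheme with iteration matrix $T^k$. Our lower bounds therefore apply to its total cost as well.

Put $\Phi(x)=\exp\sqrt{\log x\,\log\log x}$, so that $\Phi(n)=n^{o(1)}$. We prove that the largest value of $\mathcal W(A)$ is

$$(mn)^{2/3}\,\Phi(n)^{\pm O(1)}$$

throughout the range $n\le m\le n^2$. For sparse matrices the exponent is $4/3$, whereas complete LU factors can have of the order of $n^2$ entries. The method attaining this bound has the two ingredients of $I+R+S$: sparse local eliminations, and the elimination of whole columns. We also find the exponent of $\mathcal W(A)$ for the Poisson matrix in every dimension $d\ge5$.

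The classical lower bounds of Hoffman, Martin and Rose [8] concern exact elimination. We know of no earlier work that determines the cost of the whole class above. Our lower bound does not cover over-relaxation, Krylov acceleration, modified factorizations, or coarse-grid equations formed by averaging many rows. Outside the class there are almost linear time solvers for polynomially conditioned $M$-matrices [1], and entrywise accurate ones for symmetric diagonally dominant $M$-matrices [4].

Several ideas come from elsewhere. Random vertices were used to shorten paths in [18] and random walks in [3]. The description of nonnegative vectors by stopping rules follows Lovász and Winkler [12]. Incomplete factorization in a multiscale ordering was studied in [16].

We use three known results. The letter $C$ denotes constants which may change from line to line. They are absolute in Section 2, and depend only on the dimension $d$ elsewhere unless stated otherwise.

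**Theorem 1.1 [2].** (i) If $T\ge0$, $x>0$ and $Tx\le\gamma x$, then $\rho(T)\le\gamma$.

(ii) Principal submatrices and Schur complements of nonsingular $M$-matrices are nonsingular $M$-matrices.

**Theorem 1.2 [13].** Apply Gaussian elimination to a nonsingular $M$-matrix. Before each step, discard any off-diagonal entries of the pivot row and column. Then all reduced matrices are nonsingular $M$-matrices, and $A=\hat L\hat U-E$ as in (b), where $E$ consists of the absolute values of the discarded entries.

**Theorem 1.3 [10, 11].** Let $X_t$ be simple random walk on $\mathbb Z^d$. Put $\Omega=\{1,\dots,N\}^d$ and $\Omega^\circ=\Omega\cap[N/4,3N/4]^d$.

(i) $\mathbb P(X_t=v)\le C_1t^{-d/2}$ for all $v$ and all $t\ge1$.

(ii) $\mathbb P(\max_{j\le t}\|X_j-X_0\|_\infty\ge a)\le2d\exp(-a^2/2t)$.

(iii) There is $c_0=c_0(d)\in(0,1)$ with the following property for all large $N$. From any point of $\Omega^\circ$, with probability at least $c_0$, the walk stays in $\Omega$ for $N^2$ steps and ends in $\Omega^\circ$.

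(iv) If $d\ge3$ and $a$ is a positive integer, the expected time to hit $(a\mathbb Z)^d$ is at most $Ca^d$ from every starting point.

## 2. A Fast Preconditioned Method

Scaling the rows adds only $n$ to the size of a scheme. So we let $A=I-B$ with $B\ge0$, and put $G=A^{-1}$ and $V=\{1,\dots,n\}$.

For $H\subseteq V$, let $G^H$ be the inverse of the principal submatrix of $A$ on $V\setminus H$, bordered by zeros. Its $(i,l)$ entry is the total weight of the walks from $i$ to $l$ that avoid $H$. The weight of a walk is the product of the entries of $B$ along it.

Assume $n\ge16$, and set

$$K=\Phi(n)\ge4,\qquad \kappa=\lceil6K\log n\rceil .$$

**Lemma 2.1.** Every $H\subseteq V$ has a subset $H'$ with $|H'|\le2|H|/K$ such that $FG\le\kappa G$, where

$$F_{il}=G^{H'}_{il}/G^{H'}_{ll}\quad\text{for } l\in H\setminus H',\qquad F_{il}=0\quad\text{otherwise}.$$

**Proof.** Put each element of $H$ into $H'$ independently with probability $1/K$. For $l\in H\setminus H'$, the number $F_{il}$ is the weight of the walks from $i$ that avoid $H'$ and end at their first visit to $l$.

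Let $x$ be a column of $G$. Since $Bx\le x$, the numbers $B_{il}x_l/x_i$ define a terminating Markov chain on $\{i:x_i>0\}$. If $x_i=0$, no walk leads from $i$ into this set, and $(Fx)_i=0$. If $x_i>0$, then $(Fx)_i/x_i$ is the mean of the number $\chi$ of distinct elements of $H$ that the chain started at $i$ visits before $H'$.

For a fixed trajectory, the probability over $H'$ that $\chi\ge\kappa$ is at most $(1-1/K)^\kappa\le n^{-6}$. Average over trajectories and use Markov's inequality. Outside a set of choices of $H'$ of probability $n^{-5}$, the chain has $\chi\ge\kappa$ with probability at most $1/n$. Since $\chi\le n$, its mean is then at most $\kappa$.

There are $n^2$ choices of $i$ and $x$, and the bound on $|H'|$ fails with probability at most $1/2$. Hence all the requirements hold with probability at least $3/8$. ∎

Repeated use of Lemma 2.1 gives sets

$$V=H_0\supseteq H_1\supseteq\dots\supseteq H_D=\emptyset,\qquad |H_k|\le n(2/K)^k,\qquad D=\Big\lfloor\frac{\log n}{\log(K/2)}\Big\rfloor+1.$$

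Let $F_k$ be the matrix $F$ of the pair $H_k,H_{k+1}$. Put $V_k=V\setminus H_k$ and $\tau_k=(1+2\kappa)^k-1$. The next lemma supplies the local eliminations.

**Lemma 2.2.** There is a matrix $P_0\ge0$, with at most $4\kappa D$ nonzeros in each column, such that $T_0=I-P_0A\ge0$ and the following holds for $0\le k\le D$. The principal submatrix of $I-T_0$ on $V_k$ is a nonsingular $M$-matrix, and its inverse $Z_k$, bordered by zeros, satisfies

$$Z_kG\le\tau_kG. \tag{2.1}$$

**Proof.** Fix $k<D$, and write $U=H_k\setminus H_{k+1}$, $\Gamma=G^{H_{k+1}}$ and $F=F_k$. If $U$ is empty, there are no rows to define at this level.

Lemma 2.1 and Theorem 1.1(i), applied to $G\mathbf 1>0$, give $\rho(F_{UU})\le\kappa$. Hence the row

$$u=\mathbf 1^T\big(I-F_{UU}/(2\kappa)\big)^{-1}$$

is positive and satisfies $uF_{UU}\le2\kappa u$. Extend $u$ by zeros and put $\mu=u\Gamma$. For $i\in U$, define row $i$ of $P_0$ to be the positive part $p=w^+$ of

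$$w=e_i^T\Gamma-\frac{\mu}{4\kappa u_i}.$$

This row is supported in $V_{k+1}$. Since $\mu_i=(uF)_i\Gamma_{ii}\le2\kappa u_i\Gamma_{ii}$, we have

$$(P_0)_{ii}\ge\Gamma_{ii}/2>0. \tag{2.2}$$

If $p_j>0$, then $u_i\Gamma_{ij}>\mu_j/(4\kappa)$. As $\mu_j=\sum_{i\in U}u_i\Gamma_{ij}$, this happens for fewer than $4\kappa$ indices $i\in U$. The bound on the columns follows.

If $p_j=0$, then $(pA)_j\le0$. If $p_j>0$, then $p_j=w_j$ and $p\ge w$, so

$$(pA)_j\le(wA)_j=\delta_{ij}-\frac{u_j}{4\kappa u_i}\le\delta_{ij}.$$

Thus $T_0\ge0$.

The rows of $P_0$ indexed by $V_k$ are supported in $V_k$. Therefore

$$(I-T_0)_{V_kV_k}=(P_0)_{V_kV_k}A_{V_kV_k}.$$

This matrix maps the positive vector $A_{V_kV_k}^{-1}\mathbf 1$ to a positive vector, so it is a nonsingular $M$-matrix. Moreover $Z_kP_0=G^{H_k}$.

Let $\Delta_k$ be the diagonal projection onto $H_k\setminus H_{k+1}$. The identity $Z_{k+1}P_0=G^{H_{k+1}}$ and (2.2) give $Z_{k+1}\Delta_k\le2F_k$. Split each walk of $T_0$ in $V_{k+1}$ at its last visit to $H_k\setminus H_{k+1}$, if there is one. We get

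$$Z_{k+1}=Z_k+Z_{k+1}\Delta_k(I+T_0Z_k).$$

Also $T_0G=G-P_0\le G$. Starting from $Z_0=0$, induction gives

$$Z_{k+1}G\le\big(\tau_k+2\kappa(1+\tau_k)\big)G=\tau_{k+1}G. \qquad ∎$$

In the next result, we combine sweeps for $P_0A$ with the elimination of the columns in one of the sets $H_k$.

**Theorem 2.1.** Let $A$ be a nonsingular $M$-matrix of order $n\ge16$ with $m$ nonzeros, and let $0<\varepsilon<1$. There is an elimination preconditioner $P$ of size at most

$$(mn)^{2/3}\,\Phi(n)^C\log(2/\varepsilon)$$

such that

$$(1-\varepsilon)A^{-1}\le P\le A^{-1},\qquad \rho(I-PA)\le\varepsilon.$$

**Proof.** Let $k$ be the least integer with $K^k\ge(n^2/m)^{1/3}$. Then $0\le k\le D$. Partition $T_0$ into blocks $T_{ij}$, with index 1 for $V_k$ and index 2 for $H_k$. Put

$$\delta=\frac{\varepsilon}{1+\tau_D},\qquad t=2\tau_k\lceil\log_2(1/\delta)\rceil,\qquad \Sigma=\sum_{j<t}T_{11}^j,\qquad \Theta=T_{22}+T_{21}\Sigma T_{12}.$$

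The Schur complement of $I-T_{11}$ in $I-T_0$ is a nonsingular $M$-matrix with inverse $(Z_D)_{22}$. Since $0\le\Sigma\le(I-T_{11})^{-1}$, it follows that

$$0\le(I-\Theta)^{-1}\le(Z_D)_{22}.$$

Given $b$, form $c=P_0b$ and compute $x=Pb$ in three steps.

1. Make $t$ sweeps $y\leftarrow c_1+T_{11}y$, starting from $y=0$.
2. Put $x_2=(I-\Theta)^{-1}(c_2+T_{21}y)$, using the stored inverse.
3. Make $t$ sweeps $x_1\leftarrow c_1+T_{11}x_1+T_{12}x_2$, starting from $x_1=0$.

Let $b=Ax^*$, so that $c=(I-T_0)x^*$. Then $y=(I-T_{11}^t)x_1^*-\Sigma T_{12}x_2^*$, and hence

$$x_2^*-x_2=(I-\Theta)^{-1}T_{21}T_{11}^tx_1^*,\qquad x_1^*-x_1=T_{11}^tx_1^*+\Sigma T_{12}(x_2^*-x_2). \tag{2.3}$$

These formulas describe $T=I-PA$ and show that $T\ge0$. In particular, the rows giving $x_2$ are admissible. The rows of $P_0$ are admissible by Lemma 2.2, and all other intermediate rows are admissible by (1.3). So the three steps form an elimination scheme.

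Now let $x^*$ be a column of $G$, so that $T_0x^*\le x^*$. The vectors $T_{11}^jx_1^*$ are nonincreasing in $j$, and by (2.1) their sum is at most $\tau_kx_1^*$. Therefore $T_{11}^{2\tau_k}x_1^*\le x_1^*/2$ and $T_{11}^tx_1^*\le\delta x_1^*$. We also have

$$T_{21}x_1^*\le x_2^*,\qquad (Z_D)_{22}x_2^*\le\tau_Dx_2^*,\qquad \Sigma T_{12}x_2^*\le\Sigma(I-T_{11})x_1^*\le x_1^*.$$

Substitution in (2.3) gives $Tx^*\le\delta(1+\tau_D)x^*$. Thus $0\le TG\le\varepsilon G$. Since $P=G-TG$, the entrywise bounds follow. Theorem 1.1(i), applied to $G\mathbf 1$, gives $\rho(T)\le\varepsilon$.

The matrices $P_0$ and $T_0$ have $O(\kappa Dm)$ nonzeros, so the size is $O((t+1)\kappa Dm+|H_k|^2)$. Since $D=O(\sqrt{\log n/\log\log n})$, we have $(C\log n)^D\le\Phi(n)^{O(1)}$. Consequently

$$\tau_k\le(n^2/m)^{1/3}\Phi(n)^C,\qquad \tau_D\le n\Phi(n)^C,\qquad |H_k|\le(mn)^{1/3}\Phi(n)^C,$$

which gives the stated size. ∎

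For every $b\ge0$, one application of $P$ gives each component of the solution with relative error at most $\varepsilon$, and it uses no subtraction. The conditions in Lemma 2.1 can be tested, so $P$ can be constructed in an expected polynomial number of exact arithmetic operations.

## 3. Lower Bound for Preconditioned Methods

Let $B_0$ be the matrix on $\Omega=\{1,\dots,N\}^d$ with entry $1/(2d)$ for each pair of neighbouring points, and zero elsewhere. For an integer $q\ge1$, put

$$A_{d,N,q}=I-B,\qquad B=B_0\otimes\frac1q\mathbf 1\mathbf 1^T, \tag{3.1}$$

where the second factor has order $q$. This is a symmetric nonsingular $M$-matrix of order $qN^d$, with at most $(2d+1)q^2N^d$ nonzeros. For $q=1$ it is the Dirichlet Poisson matrix, scaled to unit diagonal.

Let $\xi_t=(X_t,Y_t)$, where $X$ is simple random walk on $\mathbb Z^d$ and the $Y_t$, $t\ge1$, are uniform on $\{1,\dots,q\}$, independent of each other and of everything else. Let $\zeta$ be the first time that $X$ is outside $\Omega$. Then $B$ is the transition matrix of $\xi$ killed at $\zeta$.

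A *link* is an ordered pair of states of $\xi$. A *list* $\Lambda$ is a finite sequence of links, and $|\Lambda|$ is its length. A *$\Lambda$-chain* from time $t_0$ to time $t_k$ is a sequence $t_0<t_1<\dots<t_k$ such that

$$(\xi_{t_0},\xi_{t_1}),\ (\xi_{t_1},\xi_{t_2}),\ \dots,\ (\xi_{t_{k-1}},\xi_{t_k})$$

is a subsequence of $\Lambda$.

We first show that a small spectral radius requires long chains. We then show that short lists rarely have long chains.

**Lemma 3.1.** Let $P$ be an elimination preconditioner of size $s$ for (3.1), with $\rho(T)<1$. There are a list $\Lambda_0$ with $|\Lambda_0|\le s+m$ and randomized stopping times $0=\sigma_0\le\sigma_1\le\cdots$, possibly infinite, with the following properties.

(i) If $\xi_0$ has distribution $u$ on $\Omega\times\{1,\dots,q\}$, then $uT^k\mathbf 1=\mathbb P(\sigma_k<\zeta)$.

(ii) If $\sigma_k<t\le\sigma_{k+1}$ and $t<\zeta$, there is a $\Lambda_0$-chain from $\sigma_k$ to $t$.

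**Proof.** Discard the zero rows of the scheme. For each remaining row $p_g$, the vector $p_gA$ has a positive entry, because $p_g=(p_gA)A^{-1}$. Rescale the rows so that

$$p_gA=e_{i_g}^T-\nu_g,\qquad \nu_g\ge0,\qquad \nu_g(i_g)=0.$$

We attach to row $g$ a procedure. Started with the walk at $i_g$, it takes at least one step. It returns before $\zeta$, with the walk at $v$, with probability $\nu_g(v)$.

For a unit row, the procedure takes exactly one step. Suppose next that $p_g=\sum_fc_fp_f$, with $f<g$ and $c_f>0$. Multiplying by $A$, we obtain

$$\phi(v):=\delta_{i_gv}+\sum_fc_f\nu_f(v)=\nu_g(v)+\sum_{f:\,i_f=v}c_f.$$

Whenever procedure $g$ has control at $v$, it returns with probability $\nu_g(v)/\phi(v)$. Otherwise it calls a procedure $f$ with $i_f=v$, choosing $f$ with probability $c_f/\phi(v)$. Since $\nu_g(i_g)=0$, it makes at least one call.

The states at which it has control form a Markov chain on $\{\phi>0\}$, with transition matrix

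$$\Pi(v,v')=\sum_{f:\,i_f=v}\frac{c_f\nu_f(v')}{\phi(v)}.$$

Each call takes at least one step and $\zeta$ is finite almost surely, so $\Pi^k\to0$. The identity $\phi=e_{i_g}^T+\phi\Pi$ now shows that $\phi(v)$ is the expected number of times that $g$ has control at $v$. Hence it returns at $v$ with probability $\nu_g(v)$, as required.

As $\rho(T)<1$, row $i$ of $P$ is nonzero. It therefore equals $\gamma p_g$ for some $g$ with $i_g=i$ and some $0<\gamma\le1$. Row $i$ of $T$ is $(1-\gamma)e_i^T+\gamma\nu_g$. A *round* started at $i$ runs procedure $g$ with probability $\gamma$, and otherwise ends at once. Let $\sigma_k$ be the time at which the $k$th round ends, with $\sigma_k=\infty$ if the walk is killed first. This proves (i).

To form $\Lambda_0$, take a link $(i_g,i_f)$ for each coefficient of the scheme, and order these links by decreasing $g$. Then append all pairs $(v,v')$ with $B_{vv'}>0$.

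In (ii), consider the nested procedures that are active during the step from $t-1$ to $t$. Their indices decrease strictly, and their starting times are nondecreasing from $\sigma_k$ to $t-1$. Each starts with the walk at its own state $i_g$. Omit the calls for which the starting time does not increase, and append the last step. The result is the required chain. ∎

From now on $d\ge5$, and we put

$$\beta=\min\{1,\ d/2-2\}.$$

We say that $\Lambda$ *crosses at scale $\ell$ after time $t$* if there is a $\Lambda$-chain from a time in $[t,t+\ell]$ to a time in $[t+2\ell,t+3\ell]$. This event depends only on $\xi_t,\dots,\xi_{t+3\ell}$.

**Lemma 3.2.** Let $0<\eta\le1/2$. There are constants $C_\eta$ and $N_\eta$, depending only on $d$ and $\eta$, such that the following holds for $N\ge N_\eta$ and all integers $1\le\ell\le N^2$. Let $X_0$ have distribution $u$, and let $Y_0$ be uniform and independent of $X_0$. If

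$$|\Lambda|\,\|u\|_\infty\le q^2\ell^\beta/M \tag{3.2}$$

with $M=\Phi(N)^{C_\eta}$, then $\Lambda$ crosses at scale $\ell$ after time $0$ with probability at most $\eta$.

**Proof.** Put $K=\lceil\Phi(N)\rceil$ and $h=\lceil2\log_2N\rceil$. For large $N$ we have $32h\le K\le N$. Let $a$ be a large constant depending on $d$ and $\eta$, and set

$$M_j=aK^3(ah^{d+1})^{j-1}.$$

We prove by induction on $j$ that the conclusion holds for $\ell\le K^j$ when $M=M_j$. This suffices, since $j=\lceil2\log N/\log K\rceil$ gives $M_j\le\Phi(N)^{C_\eta}$.

The distribution of every $X_t$ is bounded by $\|u\|_\infty$. By Theorem 1.3(i), for $t<t'$ and any link $(v,v')$,

$$\mathbb P(\xi_t=v,\ \xi_{t'}=v')\le C_1q^{-2}\|u\|_\infty(t'-t)^{-d/2}. \tag{3.3}$$

If $\ell\le K$, sum (3.3) over the links and over $0\le t<t'\le3\ell$. The probability of a crossing is at most $C\ell^3/M_j\le C/a$. This settles $j=1$.

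Now let $j\ge2$ and $K<\ell\le K^j$. Put

$$\ell'=\lceil\ell/K\rceil,\qquad \lambda=4h\ell',\qquad J=\lfloor\ell/\lambda\rfloor,\qquad t_i=\ell+i\lambda .$$

Then $\ell'\le K^{j-1}$, $2\le J\le K$ and $J\ge\ell/(2\lambda)$.

*Step 1: links of long duration.* Call a pair $0\le t<t'\le3\ell$ *long* if $t'-t\ge\ell'$ and $(\xi_t,\xi_{t'})$ occurs in $\Lambda$. Since $d/2-1\ge1+\beta$, (3.2) and (3.3) bound the probability that a long pair exists by

$$C|\Lambda|q^{-2}\|u\|_\infty\,\ell\,(\ell')^{1-d/2}\le\frac{C(\ell/\ell')^{1+\beta}}{M_j}\le\frac Ca. \tag{3.4}$$

*Step 2: small lists.* Put

$$\theta=\frac{q^2(\ell')^{\beta+d/2}}{C_1M_{j-1}}.$$

For a list $\Lambda'$, let $\mathcal D_i(\Lambda')$ be the event that $\Lambda'$ crosses at scale $\ell'$ after each of the times $t_i+(4k+1)\ell'$, $0\le k<h$.

Suppose $|\Lambda'|\le\theta$. Given the walk up to time $t_i+4k\ell'$, its position $\ell'$ steps later has distribution bounded by $C_1(\ell')^{-d/2}$, with uniform independent second coordinate. The induction hypothesis therefore applies to each of the $h$ crossings in turn, and

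$$\mathbb P\big(\mathcal D_i(\Lambda')\mid\xi_0,\dots,\xi_{t_i}\big)\le2^{-h}\le N^{-2}. \tag{3.5}$$

*Step 3: marking the list.* Partition $\mathbb Z^d$ into cubes of side $w=\lceil\sqrt{2\lambda h}\,\rceil$. For a cube $Q$, let $Q^*$ be the union of $Q$ and its $3^d-1$ neighbours. Say that a link *belongs to* $Q$ if the lattice coordinate of its first state lies in $Q^*$.

Among the positions in $\Lambda$ of the links that belong to $Q$, mark every $(\lfloor\theta\rfloor+1)$th one for $Q$. The total number of marks, over all cubes, is at most $3^d|\Lambda|/\theta$.

Let $Q_i$ be the cube containing $X_{t_i}$. Put $z_0=0$. Let $z_{i+1}$ be the first position after $z_i$ that is marked for $Q_i$, or $\infty$ if there is none. Let $\Lambda_i$ be the sublist of links that belong to $Q_i$ and lie strictly between positions $z_i$ and $z_{i+1}$. Then $|\Lambda_i|\le\theta$, and both $\Lambda_i$ and $z_{i+1}$ are determined by the walk up to time $t_i$.

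By (3.5) and Theorem 1.3(ii), the following holds except with probability $J(2d+1)N^{-2}\le C/N$:

$$\text{for all } i<J,\quad \mathcal D_i(\Lambda_i)\text{ fails and } X \text{ stays in } Q_i^* \text{ during } [t_i,t_{i+1}]. \tag{3.6}$$

Suppose that (3.6) holds, that there is no long pair, and that $\Lambda$ crosses at scale $\ell$. Fix a crossing chain, together with the positions of its links in $\Lambda$. Its gaps are smaller than $\ell'$, so it has a time in every subinterval of $[t_0,t_J]$ of length $\ell'$.

We claim that, for $i\le J$, the number $z_i$ is finite and every link of the chain starting at time $t_i$ or later has position greater than $z_i$. This is clear for $i=0$. Assume it for some $i<J$. The links of the chain contained in $[t_i,t_{i+1}]$ belong to $Q_i$ and have positions greater than $z_i$. If all their positions were less than $z_{i+1}$, they would form a $\Lambda_i$-chain, and $\mathcal D_i(\Lambda_i)$ would hold. So one of them has position at least $z_{i+1}$, and all later links have greater positions. This proves the claim. In particular, $z_J<\infty$.

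*Step 4: an energy estimate.* It remains to bound $\mathbb P(z_J<\infty)$. We use the classical fact that relaxation decreases the energy of a symmetric system.

Let $\mathcal B$ be the $\lambda$-step transition operator of $X$ on $\ell^2(\mathbb Z^d)$. It is a symmetric contraction with nonnegative entries. Put $\alpha=1-1/J$. For $0\le z\le|\Lambda|$, define

$$k_z=\#\{i\ge1:z_i\le z\},\qquad f_z(v)=\mathbb E\big[\alpha^{k_z};\ X_{t_{k_z}}=v\big].$$

Let $S_z$ be the union of the cubes for which position $z$ is marked. The event $k_{z-1}=i$ is determined by the walk up to time $t_i$. On this event, $k_z=i+1$ if $X_{t_i}\in S_z$, and $k_z=i$ otherwise. The Markov property gives

$$f_z=f_{z-1}-(I-\alpha\mathcal B)g_z,\qquad g_z=1_{S_z}f_{z-1}. \tag{3.7}$$

Put $\mathcal E_z=\langle f_z,(I-\alpha\mathcal B)^{-1}f_z\rangle\ge0$. Since $\langle g_z,f_{z-1}\rangle=\|g_z\|_2^2$ and $\langle g_z,\mathcal Bg_z\rangle\ge0$, we have

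$$\mathcal E_z=\mathcal E_{z-1}-2\|g_z\|_2^2+\langle g_z,(I-\alpha\mathcal B)g_z\rangle\le\mathcal E_{z-1}-\|g_z\|_2^2 .$$

Consequently

$$\sum_z\|g_z\|_2^2\le\mathcal E_0\le J\|f_0\|_2^2\le J\|u\|_\infty .$$

Sum (3.7) over $\mathbb Z^d$ and over $z$, and apply the Cauchy–Schwarz inequality. This gives

$$1-\mathbb E\,\alpha^{k_{|\Lambda|}}=\frac1J\sum_z\|g_z\|_1\le\Big(\frac{\|u\|_\infty}{J}\sum_z|S_z|\Big)^{1/2}.$$

If $z_J<\infty$, then $\alpha^{k_{|\Lambda|}}\le\alpha^J\le1/2$. Also $\sum_z|S_z|\le3^dw^d|\Lambda|/\theta$ and $w^d\le Ch^d(\ell')^{d/2}$. Using (3.2) and $\beta\le1$, we obtain

$$\mathbb P(z_J<\infty)^2\le\frac{Cw^d|\Lambda|\,\|u\|_\infty}{\theta J}\le Ch^{d+1}\frac{M_{j-1}}{M_j}\Big(\frac{\ell}{\ell'}\Big)^{\beta-1}\le\frac Ca .$$

Together with (3.4) and (3.6), this bounds the probability of a crossing by $C/a+C/N+\sqrt{C/a}$. The constants do not depend on $j$ or $a$, so the bound is at most $\eta$ for large $a$ and $N$. ∎

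In the next result, we pass from chains to the spectral radius.

**Theorem 3.1.** Let $d\ge5$. For all $N\ge N_0(d)$ and all $q\ge1$,

$$\mathcal W(A_{d,N,q})\ge q^2N^{d+2\beta}\,\Phi(N)^{-C}.$$

**Proof.** Let $P$, $\Lambda_0$ and $\sigma_k$ be as in Lemma 3.1. Put $\ell=N^2$ and $\eta=(c_0/2)^4$, with $c_0$ from Theorem 1.3(iii). Start $\xi$ uniformly on $\Omega^\circ\times\{1,\dots,q\}$.

The distribution of $X_0$ is bounded by $C_2N^{-d}$ for a constant $C_2$. We may choose $C_2$ so that the same bound holds after $\ell$ steps from any point. With $M$ from Lemma 3.2, put

$$h=\Big\lfloor\frac{q^2N^{d+2\beta}}{C_2M(s+m)}\Big\rfloor .$$

If $h=0$, then $s+m$ already satisfies the required bound. Suppose $h\ge1$, and let $\Lambda$ consist of $h$ consecutive copies of $\Lambda_0$.

Let $\mathcal C_j$ be the event that $\Lambda$ crosses at scale $\ell$ after time $j\ell$. By Lemma 3.2, $\mathbb P(\mathcal C_0)\le\eta$. For $j\ge1$, the conditional probability of $\mathcal C_j$, given the walk up to time $(j-1)\ell$, is also at most $\eta$.

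Let $\mathcal G_k$ be the event that

- $X$ stays in $\Omega$ up to time $k\ell$;
- $X_{j\ell}\in\Omega^\circ$ for $0\le j\le k$;
- $\mathcal C_j$ fails for $0\le j\le k-3$.

This event is determined by the walk up to time $k\ell$. Put $\pi_k=\mathbb P(\mathcal G_k)$, and $\pi_k=1$ for $k\le0$. Theorem 1.3(iii) gives

$$\pi_{k+1}\ge c_0\pi_k-\mathbb P(\mathcal G_k\cap\mathcal C_{k-2})\ge c_0\pi_k-\eta\,\pi_{k-3},$$

where the subtracted probability is absent for $k<2$. If $\pi_{i+1}\ge(c_0/2)\pi_i$ for all $i<k$, then $\eta\pi_{k-3}\le(c_0/2)\pi_k$, and the same inequality follows for $i=k$. Hence

$$\pi_k\ge(c_0/2)^k.$$

We claim that, on $\mathcal G_{k+2}$, at least $h$ rounds end in each open interval $((j+1)\ell,(j+2)\ell)$, $0\le j<k$. Some $\sigma_i$ lies in $[j\ell,(j+1)\ell]$: for $j=0$ take $\sigma_0$, and for $j>0$ use the preceding case. Take the last such $\sigma_i$. If the claim failed for $j$, the steps from $\sigma_i$ to $(j+2)\ell$ would belong to at most $h$ rounds. Their chains from Lemma 3.1(ii) would join to form a $\Lambda$-chain, and $\mathcal C_j$ would occur. This contradicts $\mathcal G_{k+2}$.

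It follows from Lemma 3.1(i) that

$$\|T^{kh}\|_\infty\ge\mathbb P(\sigma_{kh}<\zeta)\ge(c_0/2)^{k+2}.$$

Letting $k\to\infty$, we get $\rho(T)^h\ge c_0/2$. Thus $-\log\rho(T)\le C/h$, and the work of $P$ is at least $(s+m)h/C$. The definition of $h$ completes the proof. ∎

**Remark 3.1.** Suppose that intermediate rows $p$ are allowed up to $k$ positive entries in $pA$. Then the lower bound weakens by at most a factor $k^2$.

To see this, assume that every earlier row has been split into at most $k$ admissible rows. Write the next row as $p=\sum c_fp_f$ in terms of these, normalized as in Lemma 3.1. Let $pA=\alpha-\nu$, where $\alpha,\nu\ge0$ have disjoint supports. Define $\phi$ and $\Pi$ as in that lemma, with $\alpha$ in place of $e_{i_g}^T$. For each $i$ with $\alpha_i>0$, put

$$\phi^i=\alpha_ie_i^T(I-\Pi)^{-1},\qquad p^i=\sum_fc_f\frac{\phi^i(i_f)}{\phi(i_f)}\,p_f .$$

Then $p=\sum_ip^i$ and $p^iA\le\alpha_ie_i^T$. So we obtain an elimination scheme of size at most $k^2s$.

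## 4. Optimal Work and Comparison

In this section, we show that the two bounds meet, and we compare them with the classical methods. Let $\mathcal W(n,m)$ be the supremum of $\mathcal W(A)$ over nonsingular $M$-matrices of order at most $n$ with at most $m$ nonzeros.

**Theorem 4.1.** There is an absolute constant $C$ such that, for $n\ge16$ and $n\le m\le n^2$,

$$(mn)^{2/3}\,\Phi(n)^{-C}\le\mathcal W(n,m)\le(mn)^{2/3}\,\Phi(n)^{C}.$$

**Proof.** The upper bound is Theorem 2.1 with $\varepsilon=1/e$. Orders below 16 are handled by Gaussian elimination.

For the lower bound, take

$$d=6,\qquad q=\lceil m/n\rceil,\qquad N=\big\lfloor(n/(26q))^{1/6}\big\rfloor .$$

Suppose $N\ge N_0(6)$. The matrix (3.1) has order at most $n$ and at most $13q^2N^6\le m$ nonzeros. Here $\beta=1$, and

$$q^2N^8\ge q^{2/3}n^{4/3}/C\ge(mn)^{2/3}/C.$$

So Theorem 3.1 applies.

If $N<N_0(6)$, then $m\ge n^2/C$. Any full nonsingular $M$-matrix of order $\lfloor\sqrt m\rfloor$ then has $\mathcal W(A)\ge m/4\ge(mn)^{2/3}/C$. ∎

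**Theorem 4.2.** Fix $d\ge5$, and let $A=A_{d,N,1}$ be the Poisson matrix. As $N\to\infty$,

$$\mathcal W(A)=\begin{cases}N^{6+o(1)},&d=5,\\ N^{d+2+o(1)},&d\ge6.\end{cases}$$

**Proof.** The lower bounds are Theorem 3.1. The Jacobi method has $P=I$ and $\rho(T)=\cos(\pi/(N+1))$. Its work is $O(N^{d+2})$, which settles $d\ge6$.

Let $d=5$. The *level* of a point of $\Omega$ is the largest $k$ such that it lies in $(2^k\mathbb Z)^5$. Order the points by nondecreasing level. In Theorem 1.2, discard the entry $(u,v)$ exactly when

$$\|u-v\|_\infty>a_k:=2^{5k/2}\log^2N,$$

where $k$ is the smaller of the two levels.

With $a=2^k$, there are at most $(N/a)^5$ points of level at least $k$. Each has at most $Ca^{15/2}\log^{10}N$ such points within distance $a_k$. The number of retained entries of level $k$ is therefore at most

$$CN^5\log^{10}N\ \min\{a^{5/2},\,N^5a^{-10}\}\le CN^6\log^{10}N.$$

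So the size of the preconditioner is $O(N^6\log^{11}N)$.

By induction on the elimination steps, each reduced matrix is entrywise at least the corresponding exact Schur complement. Hence $E_{uv}$ is at most the probability that the walk from $u$ reaches $v$ through points that precede both $u$ and $v$. These intermediate points avoid $(2^{k+1}\mathbb Z)^5$.

By Theorem 1.3(iv) and the Markov property, the walk avoids that lattice for $t=\lceil C2^{5k}\log N\rceil$ steps with probability at most $N^{-8}$. By Theorem 1.3(ii), for large $N$ it travels a distance $a_k$ in $t+1$ steps with probability at most $N^{-8}$. Thus $\|E\|_\infty\le2N^{-3}$.

The vector $y(u)=5u_1(N+1-u_1)$ satisfies $Ay\ge\mathbf 1$, so $\|A^{-1}\|_\infty\le CN^2$. Finally, $P=(\hat L\hat U)^{-1}$ satisfies $0\le P\le A^{-1}$, and

$$\rho(T)\le\|PE\|_\infty\le C/N. \qquad ∎$$

Some restriction on the dimension is necessary. For $d=3,4$, the same factorization with $a_k=2^{dk/2}\log^2N$ has size $N^d(\log N)^{O(1)}$.

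**Example 4.1.** For the Poisson matrix, the Gauss–Seidel method has $1-\rho$ of order $N^{-2}$. The SOR method with optimal $\omega>1$ has $1-\rho$ of order $N^{-1}$ [19]. The orders of work per digit are given in Table 4.1.

Table 4.1.

| $d$ | Gauss–Seidel | Best elimination preconditioner | Optimal SOR, $\omega>1$ |
|---|---|---|---|
| $5$ | $N^7$ | $N^{6+o(1)}$ | $N^6$ |
| $6$ | $N^8$ | $N^{8+o(1)}$ | $N^7$ |
| $\ge7$ | $N^{d+2}$ | $N^{d+2+o(1)}$ | $N^{d+1}$ |

For $d=6$ we have $N^8=n^{4/3}$. By Theorem 4.1, this matrix is as hard for the class as any sparse $M$-matrix, up to a factor $n^{o(1)}$.

For $d\ge6$, no sequence of sign-preserving eliminations and no unmodified incomplete factorization lowers the exponent of the Gauss–Seidel method in the stationary iteration (1.2). All these methods are slower than optimal SOR by a factor of at least $N^{1-o(1)}$.

## 5. Conclusion

We determined what elimination preconditioning can achieve for nonsingular $M$-matrices while the sign conditions of the comparison theorems are kept. The worst-case work is $(mn)^{2/3}n^{\pm o(1)}$. It is attained, with entrywise accuracy and for any condition number, by combining local eliminations with the elimination of whole columns. The matching lower bound holds even if unlimited effort is spent on choosing the preconditioner.

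The construction in Section 2 takes polynomial time, and this time is not included in the work. The upper bound therefore describes repeated solution with the same matrix. We have not shown that the construction can be carried out within the same bound, or that the factors $\Phi(n)^{O(1)}$ can be removed.
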